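# A SHORT PROOF OF THE INEQUALITY OF KLAASSEN, VAN DER VAART AND VAN ZWET

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A short proof is given of the variance inequality of Klaassen, van der Vaart and van Zwet (1988). The inequality concerns unbiased estimators of a real parameter $\theta$, with locally bounded second moment, based on $N$ i.i.d. observations. The model is differentiable in quadratic mean in $\theta$ and, for fixed $\theta$, admits a sufficient statistic for the nuisance parameter. The inequality adds to the Cramér-Rao bound $N^{-1}$ times the integrated mean squared error of an estimator of a multiple of the conditional score function. The original proof uses a truncation of the estimator and a conditional variance inequality taken from Klaassen and van Zwet (1985). Ours needs neither. By adjoining one observation to the sample, we write the difference between the two sides, when the variance is finite, as the expectation of a single square.

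## 2. THE INEQUALITY AND ITS REMAINDER

The observations $X_1,\dots,X_N$ are i.i.d. with law $P_{\eta\theta}$ on an arbitrary measurable space, and $P_{\eta\theta}$ has density $f(\cdot;\eta,\theta)$ relative to a $\sigma$-finite measure $\mu$. Here $\theta$ lies in an open set $\Theta\subset\mathbb R$, and $\eta$ lies in a set $H$ on which no structure is imposed. Expectation and variance are denoted by $E_{\eta\theta}$ and $\sigma^2_{\eta\theta}$.

Two assumptions are made on the model. The first is that $V_j=\psi(X_j;\theta)$ is sufficient for $\eta$ when $\theta$ is fixed, that is,

$$f(x;\eta,\theta)=g(\psi(x;\theta);\eta,\theta)\,h(x;\theta)\quad\text{a.e. }[\mu],\tag{2.1}$$

with $g$ and $h$ nonnegative and measurable. The second is that there is a score function $\tau=\tau(\cdot;\eta,\theta)$ such that, as $\theta'\to\theta$,

$$\frac{f^{1/2}(\cdot;\eta,\theta')-f^{1/2}(\cdot;\eta,\theta)}{\theta'-\theta}\to\tfrac12\tau f^{1/2}(\cdot;\eta,\theta)\quad\text{in }L_2(\mu).\tag{2.2}$$

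A function $\beta$ is called an $\eta$-score function at $(\eta,\theta)$ if, for some sequence $\eta_k\in H$,

$$k\{f^{1/2}(\cdot;\eta_k,\theta)-f^{1/2}(\cdot;\eta,\theta)\}\to\tfrac12\beta f^{1/2}(\cdot;\eta,\theta)\quad\text{in }L_2(\mu).\tag{2.3}$$

Subtracting from $\tau$ its projection in $L_2(P_{\eta\theta})$ on the closed linear span of these functions gives the effective score function $\tau_E$. The effective Fisher information is $I_E=E_{\eta\theta}\tau_E^2(X_1)$ (cf. Begun, Hall, Huang and Wellner (1983)). The conditional score function $\tau_C$ and, for $I_E>0$, its multiple $J$ are

$$\tau_C(x)=\tau(x)-E_{\eta\theta}\big(\tau(X_1)\mid V_1=\psi(x;\theta)\big),\qquad J(x)=\tau_C(x)/I_E.\tag{2.4}$$

The dependence of these quantities on $(\eta,\theta)$ is left implicit.

Two assumptions are also made on the estimator $T_N=T_N(X_1,\dots,X_N)$. It is unbiased,

$$E_{\eta\theta}T_N=\theta,\tag{2.5}$$

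and for each $(\eta,\theta)$ with $E_{\eta\theta}T_N^2<\infty$ there is an $\varepsilon>0$ for which

$$\sup\Big\{E_{\eta'\theta'}T_N^2:\ \int|f(\cdot;\eta',\theta')-f(\cdot;\eta,\theta)|\,d\mu<\varepsilon\Big\}<\infty.\tag{2.6}$$

From $T_N$ one forms

$$\begin{aligned}J_N(x)=\sum_{i=1}^N\Big\{&E_{\eta\theta}\big(T_N\mid V_j,\ j\ne i;\ X_i=x\big)\\&-E_{\eta\theta}\big(T_N\mid V_j,\ j\ne i;\ V_i=\psi(x;\theta)\big)\Big\}.\end{aligned}\tag{2.7}$$

This is a measurable function of $(x,V_1,\dots,V_N)$. By sufficiency it can be chosen free of $\eta$, so it may be used to estimate $J$ when $\theta$ is known.

To describe the remainder in the inequality, let $X_0$ be one more independent observation from $P_{\eta\theta}$. Write $J_N^{(i)}$ for $J_N$ computed from the sample in which $X_0$ has replaced $X_i$.

**Theorem 2.1.** *Let (2.1), (2.2), (2.5) and (2.6) hold throughout $H\times\Theta$. At each $(\eta,\theta)$,*

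$$\sigma^2_{\eta\theta}(T_N)\ge\frac1{NI_E}+\frac1N E_{\eta\theta}\int\{J_N(x)-J(x)\}^2f(x;\eta,\theta)\,d\mu(x),\tag{2.8}$$

*where the right-hand side is read as $\infty$ if $I_E=0$. If the variance is finite, then $I_E>0$ and the left-hand side exceeds the right by exactly*

$$E_{\eta\theta}\Big[T_N-\theta-\frac1N\sum_{i=1}^N\Big\{\frac{\tau_E(X_i)}{I_E}+J_N^{(i)}(X_i)-J(X_i)\Big\}\Big]^2.\tag{2.9}$$

Inequality (2.8) is Theorem 2.1 of Klaassen, van der Vaart and van Zwet (1988), with the same $J_N$. The assumptions are also theirs, except that we have no need to require that $\tau$ be nonzero. The remainder (2.9) is not in that paper. It comes at no extra cost, since computing it is how we prove (2.8).

The only earlier proof known to us is the original one, and we simplify both of its parts. The first part differentiates the unbiasedness relation. There the authors expand the square root of the joint density with a remainder and split an error term according to whether $|T_N|$ exceeds a level $C$. We observe instead that each difference quotient of the root density stays square integrable when multiplied by $T_N$. One application of the Cauchy-Schwarz inequality, (3.2) below, is then enough.

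The second part of the original proof computes conditional expectations of the score sum and appeals to a variance inequality, numbered (3.9) there. For its derivation the reader is sent to Klaassen and van Zwet (1985), which treats the adaptive case and which we know only through the account in the later paper. We observe instead that the whole error $J_N(X_0)-J(X_0)$ is one orthogonal projection, and that interchanging $X_0$ with each observation in turn produces $N$ orthogonal copies of it. Expanding a square then finishes the proof.

Several ingredients are borrowed. Relation (3.4), and the fact that $\eta$-score functions depend on $x$ only through $\psi$, are in the 1988 paper. Formula (3.3) is classical; see Ibragimov and Has'minskii (1981, Lemma I.7.2) and the discussion in Gassiat and Stoltz (2024). Our derivation of it is a form of the usual argument for pairing a weakly convergent sequence with a strongly convergent one. Substituting an independent copy for one observation is the device of Efron and Stein (1981) and Steele (1986). The orthogonality of conditionally centered terms underlies the projection methods of Hoeffding (1948) and Hájek (1968). Finally, Klaassen (1987) links estimators with estimated influence functions asymptotically, much as (2.9) does for fixed $N$. The proof below assumes no result from any of these works.

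## 3. PROOF OF THE THEOREM

Fix $(\eta,\theta)$, drop it from the notation, and write $T=T_N$. Inequality (2.8) is trivial if the variance is infinite, so let $ET^2<\infty$.

We begin by differentiating (2.5), treating both parameters at once. Let $f_k$ be the density at $(\eta,\theta+1/k)$ and put $(s,c)=(\tau,1)$, or let $f_k$ be the density at $(\eta_k,\theta)$ in (2.3) and put $(s,c)=(\beta,0)$. Set $u_k=\prod_{j=1}^N f_k^{1/2}(x_j)$ and $u=\prod_{j=1}^N f^{1/2}(x_j)$, and let $\|\cdot\|$ be the norm of $L_2(\mu^N)$. In this norm,

$$\begin{aligned}d_k:=k(u_k-u)&=\sum_{i=1}^N k\{f_k^{1/2}(x_i)-f^{1/2}(x_i)\}\prod_{j<i}f_k^{1/2}(x_j)\prod_{j>i}f^{1/2}(x_j)\\&\to d:=\tfrac12u\sum_{i=1}^Ns(x_i),\end{aligned}\tag{3.1}$$

because the factors in each term involve separate variables and converge in $L_2(\mu)$.

Since $f_k^{1/2}\to f^{1/2}$ in $L_2(\mu)$, we have $f_k\to f$ in $L_1(\mu)$. After finitely many $k$ are discarded, (2.6) therefore gives a finite bound $M$ for $\|Tu\|$ and all $\|Tu_k\|$. In particular $Td_m\in L_2(\mu^N)$ for every $m$. Unbiasedness says that $\int Td_k(u_k+u)\,d\mu^N=c$, so the Cauchy-Schwarz inequality gives

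$$\Big|c-\int Td_m(u_k+u)\,d\mu^N\Big|\le2M\|d_k-d_m\|.\tag{3.2}$$

Letting $k\to\infty$ we obtain $|c-2\int d_mTu\,d\mu^N|\le2M\|d-d_m\|$. Letting $m\to\infty$ we obtain $c=2\int dTu\,d\mu^N$, that is,

$$E\,T\sum_{i=1}^Ns(X_i)=c.\tag{3.3}$$

Replacing $T$ by $1$ and $c$ by $0$ in (3.2) shows in the same way that $Es(X_1)=0$.

By linearity and continuity in $s\in L_2(P)$, it follows that $E\tau_E(X_1)=0$ and $E\,T\sum_i\tau_E(X_i)=1$. Hence $I_E>0$, and we may define

$$S=\frac1{NI_E}\sum_{i=1}^N\tau_E(X_i),\qquad R=T-\theta-S.$$

As $E(T-\theta)S=ES^2=1/(NI_E)$,

$$ER^2=\sigma^2(T)-\frac1{NI_E}.\tag{3.4}$$

Next, (2.3) shows that each $\eta$-score function is the limit in $L_2(P)$ of $2k\{(f_k/f)^{1/2}-1\}$. These are a.s. functions of $\psi$, because the factor $h$ in (2.1) cancels. The square-integrable functions of $\psi$ form a closed subspace, which must then contain $\tau-\tau_E$. Consequently

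$$\tau_E(x)-E\big(\tau_E(X_1)\mid V_1=\psi(x)\big)=\tau_C(x).\tag{3.5}$$

Now adjoin $X_0$, and put $V_0=\psi(X_0)$ and $V=(V_0,\dots,V_N)$. For a square-integrable function $W$ of $X_0,\dots,X_N$, let $W^i$ denote $W$ with $X_0$ and $X_i$ interchanged, and let

$$\Delta W=E(W\mid X_0,V)-E(W\mid V).$$

The interchange preserves expectations. The operator $\Delta$ is an orthogonal projection, since the two $\sigma$-fields are nested. For $0\le i\le N$, let $\mathcal L_i$ be the space of those $W$ that depend on $X_i$ only through $V_i$. Then

$$\Delta W=0\quad\text{for }W\in\mathcal L_0.\tag{3.6}$$

Indeed, products $a(V_0)b(X_1,\dots,X_N)$ of bounded functions span a dense subspace of $\mathcal L_0$. For such a product, independence shows that both conditional expectations equal $a(V_0)E(b\mid V_1,\dots,V_N)$.

We apply $\Delta$ to

$$\sum_{i=1}^NR^i=\sum_{i=1}^NT^i-\frac{\tau_E(X_0)}{I_E}-\{(N-1)S+N\theta\}.$$

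The variable $T^i$ is the estimator with $X_0$ in position $i$. It does not involve $X_i$, so by independence $V_i$ may be deleted from both conditions in $\Delta T^i$. Thus $\Delta T^i$ is the $i$-th term of (2.7) at $x=X_0$. By (3.5) and independence, $\Delta$ maps $\tau_E(X_0)/I_E$ to $J(X_0)$, and by (3.6) it maps the expression in braces to zero. Therefore

$$G:=J_N(X_0)-J(X_0)=\Delta\sum_{i=1}^NR^i.\tag{3.7}$$

By (3.6) and (3.7), $G$ is orthogonal to $\mathcal L_0$, and so $G^i$ is orthogonal to $\mathcal L_i$. For $j\ne i$ the variable $G^j$ is a function of $(X_j,V)$ and hence lies in $\mathcal L_i$. Thus $G^1,\dots,G^N$ are orthogonal, and their average $\bar G$ satisfies

$$E\bar G^2=\frac1NEG^2.$$

Interchanging $X_0$ and $X_i$ gives $E\,RG^i=E\,R^iG$. Since $G$ is an orthogonal projection of $\sum_iR^i$,

$$E\,R\bar G=\frac1NE\Big(G\sum_{i=1}^NR^i\Big)=\frac1NEG^2.$$

These two equalities and (3.4) yield

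$$E(R-\bar G)^2=\sigma^2(T)-\frac1{NI_E}-\frac1NEG^2.\tag{3.8}$$

The left-hand side is (2.9) and is nonnegative. Because $X_0$ is independent of the sample, $EG^2=E\int(J_N-J)^2f\,d\mu$. This proves the theorem. $\square$
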